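\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Parallel Complexity of Log-Concave Sampling\\ from a Warm Start}
\author{Claude}
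\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of the depth of a parallel sampler is spent on burn-in? From a cold start, sampling a well-conditioned log-concave distribution on $\R^d$ takes $\Theta(\log d)$ rounds, even with $\exp(d^{0.99})$ queries per round. We determine the depth when the sampler is given draws from an unknown warm distribution. At any fixed condition number and any width $d^7\le W\le e^d$, the optimal number of rounds is
\[
\Theta\!\left(\frac{\log d}{\log\log W}\right),
\]
with universal constants. Polynomial width therefore takes $\Theta(\log d/\log\log d)$ rounds, with leading constant between $1/6$ and $1/4$ for one warm draw. Width $\exp(d^{\theta})$ takes only $\Theta(1/\theta)$ rounds.

The lower bound allows derivatives of all orders and one warm draw per processor. Below it, no sampler is asymptotically better than returning a warm draw unchanged. At large width, our algorithm fast-forwards a reversible diffusion: it computes the endpoint of a long run by analytic continuation from many very short runs.
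\end{abstract}

\section{Introduction}

Is sampling sequential because the typical set is hard to find, or because it is hard to move within it? The analysis of Markov chains usually separates these two tasks. One first produces a \emph{warm start}, whose density is bounded by a constant multiple of the target's, and then mixes from it.

For parallel samplers, only the cost of the two tasks together is known. Dogariu \cite{Dog26} proved that a sampler which knows only the mode needs $\Omega_\kappa(\log d)$ rounds, matching the algorithm of Zhou and Sugiyama \cite{ZSug25}. Width barely helps: the bound persists at width $\exp(d^{1-\delta})$, and constant depth requires width $\exp(\Omega(d))$. This is a lower bound on finding the typical set. Near a typical point, those hard instances reveal all of their hidden structure in one round. To our knowledge, no growing lower bound on depth at polynomial width was known from a warm start.

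We determine the warm-start depth up to a universal constant, at all widths from polynomial to exponential. At polynomial width, mixing is nearly as sequential as burn-in. At larger widths the two separate, and a single warm draw reduces the depth from $\log d$ to a constant.

\paragraph{Problem setting.}
The target is $\pi\propto e^{-V}$ on $\R^d$.

\begin{assumption}[Conditioning and mode]\label{ass:V}
The potential $V$ is $C^2$, with $I\preceq\nabla^2V\preceq\kappa I$, $V(0)=0$ and $\nabla V(0)=0$.
\end{assumption}

\begin{assumption}[Warm start]\label{ass:warm}
The sampler receives $n\ge1$ independent draws from an unknown probability measure $\mu$ with $\mu\le M\pi$.
\end{assumption}

Returning a warm draw has total variation (TV) error at most $1-1/M$. We ask what it costs to do better.

\paragraph{Parallel oracle model.}
The sampler evaluates $(V,\nabla V)$ in $T$ adaptive rounds (the \emph{depth}), each with at most $W$ simultaneous queries (the \emph{width}). As in \cite{Dog26}, other computation is free. Given $\kappa,M,\eps$, let $T_\star(d,W,n)$ be the least depth $T\ge1$ at which worst-case TV error $\eps$ is achievable.

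\paragraph{The depth-width tradeoff from a warm start.}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Fix $\kappa>1$, $M>1$ and $0<\eps<1-1/M$. For all sufficiently large $d$, all $d^7\le W\le e^d$ and all $1\le n\le W$,
\begin{equation}\label{eq:main}
\frac1{30}\,\frac{\log d}{\log\log W}\;\le\;T_\star(d,W,n)\;\le\;C\,\frac{\log d}{\log\log W}.
\end{equation}
Moreover, for every fixed $a\ge7$,
\begin{equation}\label{eq:poly}
\Big(\frac16-o(1)\Big)\frac{\log d}{\log\log d}\;\le\;T_\star(d,d^a,1)\;\le\;\Big(\frac14+o(1)\Big)\frac{\log d}{\log\log d}.
\end{equation}
\end{theorem}

\begin{remark}
The lower bounds hold for $C^\infty$ potentials and queries that return every derivative. The upper bounds use gradients and one warm draw, and their error is $o(1)$. None of the leading constants depends on $\kappa$, $M$ or $\eps$.
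\end{remark}

The optimal depths compare as follows.
\begin{center}
\begin{tabular}{l|c|c}
Width & Cold start \cite{Dog26,ZSug25} & Warm start (Theorem \ref{thm:main})\\ \hline
$\operatorname{poly}(d)$ & $\Theta(\log d)$ & $\Theta(\log d/\log\log d)$\\
$\exp(d^{\theta})$, $0<\theta<1$ & $\Theta_\theta(\log d)$ & $\Theta(1/\theta)$
\end{tabular}
\end{center}

\paragraph{Fast-forwarding.}
The algorithm for large width does more than Theorem \ref{thm:main} needs. It allows $\kappa$ and $M$ to grow, and it forgets its input.

\begin{theorem}\label{thm:ff}
There are universal constants $C,d_0$ such that the following holds for $d\ge d_0$, $M\le d$ and $1/d\le\tau\le1/(9\kappa)$. Given one draw $X\sim\mu$, a first-order sampler with
\[
\text{depth}\quad\frac{C\log d}{\log(1/(\kappa\tau))}\qquad\text{and width}\quad\exp\big(C\tau^{-4}\log^5d\big)
\]
returns $Z$ with $\TV(\Law(X,Z),\mu\otimes\pi)\le6/d$.
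\end{theorem}

For example, let $\kappa$ be any fixed power of $\log d$. Quasi-polynomial width then turns a warm draw into an essentially independent sample in $O(\log d/\log\log d)$ rounds, which can be far below $\sqrt\kappa$. Dogariu \cite{Dog26} asks whether ill-conditioning should be met with width or with depth. From a warm start, its cost can be moved entirely into the width.

\paragraph{Open questions.}
We do not determine the constant in \eqref{eq:poly}, or the exact exponent in the width $\exp(d^{\Theta(1/T)})$ at a large constant depth $T$. Our algorithm that forgets its input needs quasi-polynomial width, and we do not know whether polynomial width can do this in $o(\log d)$ rounds.

\subsection{Related work}

\paragraph{Lower bounds.}
Hiding information along a chain goes back to parallel optimization \cite{Nem94}, and flat gates appear in \cite{CDHS20}. From \cite{Dog26} we take the geometric decay of scales along the chain and the comparison of the target with its ungated version. Zhou, Wang and Sugiyama \cite{ZWS25} study depth at exponentially small error.

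The closest constructions are those for total query complexity. Zhou and Suzuki \cite{ZSuz26} prove that $\exp(\Omega(\log^{1/3}d))$ queries are needed even with a warm draw. Zou and Wang \cite{ZW26} sharpen this to $\exp((\log d)^{1/2+o(1)})$, allow many draws, and show that fewer queries cannot beat returning a draw. Both use gated Gaussian fields with truncated linear tilts, a second moment argument and a hidden bias in the warm law, and so do we. Their bounds are subpolynomial, so a single polynomial batch exceeds them. Our contribution on this side is a limit on the distance a sampler can travel per round, valid up to stretched-exponential width and for all derivatives.

\paragraph{Parallel algorithms.}
Picard iteration underlies the samplers of \cite{LSV18,ACV24,ZSug25}. Our polynomial-width bound is a short combination of its classical factorial convergence, the contraction of Hamiltonian Monte Carlo \cite{CV22}, and one step of the proximal sampler \cite{LST21}.

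\paragraph{Smoothing and fast-forwarding.}
Gaussian smoothing with high-order approximation drives the subpolynomial-query sampler of \cite{Ope26}. Low-degree approximation under log-concave measures is studied in \cite{BK25}. Theorem \ref{thm:ff} also uses two-speed dynamics \cite{MV06}, the Kipnis--Varadhan variance bound \cite{KV86}, a discrete form of the Veretennikov--Krylov expansion \cite{VK76}, and Girsanov corrections \cite{BR05,CCRZ26}. Writing a long run of a reversible chain as a signed combination of short runs is the idea behind quantum fast-forwarding \cite{AS19}. Classically this gives only expectations. We obtain a sample by applying it to the Hermite coefficients of the solution map.

\section{Proof ideas and intuition}

\paragraph{Local gates.}
A warm draw has already passed every gate of a hard instance. We therefore need gates whose keys change from place to place. Let $h_1,\dots,h_r$ be independent Gaussian fields with covariance about $\exp(-k\|z-z'\|^2/2d)$. The target tilts $h_j$ to a large value $\lambda_j$, and $h_{j+1}$ affects the potential only where $h_1,\dots,h_j$ are all large.

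Observations at distance more than $R\asymp\sqrt{d\log W/k}$ from $z$ say almost nothing about $h_j(z)$. To pass gate $j$ at $z$, the sampler must therefore have passed gate $j-1$ within distance $R$ in an earlier round. With $r=T+1$ gates, tracing this back shows that an output which looks like a target sample lies within $rR$ of a warm draw. This is $o(\sqrt d)$ once $k$ is a sufficient power of $T\log W$, and the output then inherits any hidden bias of $\mu$.

Bounded curvature forces $\lambda_j\approx\sqrt d\,k^{-j}$. The chain can thus have about $\log d/(2\log k)$ links, which is the lower bound.

A field with exactly this covariance is analytic, so exact oracle answers near one point would determine it everywhere. We instead glue together slightly noisy Taylor polynomials on tiny cubes. A query then reveals only $d^3$ noisy measurements of each field.

\paragraph{Fast-forwarding.}
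Picard iteration simulates a diffusion for a short time $\tau$ in about $\log d/\log(1/\tau)$ rounds. We need to reach time $H\asymp\log d$, and two facts bridge the gap.

First, for the smoothed target $\pi*\mathcal N(0,\tau I)$, the Langevin endpoint is close to a polynomial of degree $\operatorname{poly}(\tau^{-1}\log d)$ in the driving noise. Second, each Hermite coefficient of the endpoint is a product of semigroup operators and a few contractions. Multiply all waiting times in this product by $z$. By reversibility, the result is a bounded holomorphic function of $z$ on the right half-plane. Its values at small $z$ come from short runs, and they determine its value at $z=1$. The error of this continuation is controlled in $L^2$ of the stationary measure, which is where warmness enters.

Continuation amplifies errors enormously, so the short runs must be almost unbiased. We do not have the smoothed score to that precision. We therefore continue a two-speed diffusion which is exactly reversible, uses only $\nabla V$, and tracks the smoothed dynamics. A Girsanov weight removes its Picard error.

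\section{Setting}

\subsection{Notation}
We write $\gamma=\mathcal N(0,I_d)$, use $\|\cdot\|$ for Euclidean and operator norms, and set $\|X\|_p=(\E\|X\|^p)^{1/p}$. The letters $c,C$ denote positive universal constants that may change between lines. The dimension is always sufficiently large. Given a step size $h$, we let $\underline t=h\lfloor t/h\rfloor$.

We use the following standard facts; see \cite{BGL14} for the first.
\begin{enumerate}
\item[(F1)] An $\alpha$-strongly log-concave $\nu$ satisfies Gaussian concentration and
\[
\operatorname{Var}_\nu f\le\tfrac1\alpha\E_\nu\|\nabla f\|^2,\qquad
\tfrac\alpha2W_2^2(\rho,\nu)\le\KL(\rho\|\nu)\le\tfrac1{2\alpha}\E_\rho\big\|\nabla\log\tfrac{d\rho}{d\nu}\big\|^2 .
\]
Along its Langevin diffusion, $\KL(\cdot\|\nu)$ decays at least as fast as $e^{-2\alpha t}$.
\item[(F2)] Let $dw=a_t\,dt+\sqrt2\,dB$ with $a$ adapted, and let $b$ be Lipschitz. The KL divergence of $\Law(w)$ from the diffusion with drift $b$ and the same initial law is at most $\frac14\int\|a_t-b(w_t)\|_2^2\,dt$.
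\item[(F3)] Every ball of radius $\sqrt d/2$ has $\gamma$-measure at most $e^{-cd}$, and so does the complement of the shell $\{d/2\le\|z\|^2\le2d\}$. Two independent draws from $\gamma$ make an angle below $60^\circ$ with probability at most $e^{-cd}$.
\end{enumerate}
Assumption \ref{ass:V} gives $\|\nabla V(x)\|\le\kappa\|x\|$ and $\E_\pi\|X\|^2\le\E_\pi\la X,\nabla V(X)\ra=d$.

\subsection{Query model}

\begin{definition}[Warm-start parallel sampler]
A \emph{$(T,W,n)$-sampler} receives $n$ points of $\R^d$ and an independent random seed. In each of $T\ge1$ rounds it selects at most $W$ query points, as a measurable function of its inputs and all earlier answers. It then selects an output $Z$ in the same way. Its \emph{error} is the supremum of $\TV(\Law(Z),\pi)$ over all $V$ and $\mu$ satisfying Assumptions \ref{ass:V} and \ref{ass:warm}, when the points have law $\mu^{\otimes n}$.

A \emph{first-order} sampler receives $(V,\nabla V)$ at each query. An \emph{$\infty$-order} sampler receives all derivatives of $V$ and is judged only on $C^\infty$ potentials. The rules may depend on $d,\kappa,M$.
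\end{definition}

We extend the rules arbitrarily to inadmissible answers, keeping the bounds $T$ and $W$.

\section{Lower bound}

Fix $\kappa>1$ and put $\delta=(\kappa-1)/(\kappa+1)$. After a fixed dilation of space, it suffices to use potentials with $\|\nabla^2V-I\|\le\delta$. Given $T,W,n$, set
\begin{gather*}
r=T+1,\qquad Q=d\,(n+TW+1),\qquad u=\log\log d,\qquad m=\lceil10\log(nu)\rceil,\qquad\varrho=\frac1{mu},\\
k=4000\,(r/\varrho)^2\log Q,\qquad K=\frac{C_0\,k\log k}{\delta},\qquad R=\frac{\varrho\sqrt d}{r},\qquad\lambda_j=\frac{\sqrt d}{K^{j}}\quad(1\le j\le r),
\end{gather*}
where $C_0$ is a large universal constant.

\begin{proposition}[Parameterized lower bound]\label{prop:lower}
Fix $\kappa,M>1$. If $K^{2T+3}\le d$, then every $\infty$-order $(T,W,n)$-sampler has error at least $1-1/M-o(1)$ as $d\to\infty$, uniformly in $T,W,n$.
\end{proposition}

We assume $K^{2T+3}\le d$ in the lemmas of this section and in Appendix \ref{app:lower}. It implies
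\begin{equation}\label{eq:sizes}
r\le\log d,\qquad4000\log Q\le k\le K\le\min\{d^{1/5},\lambda_r^2\},\qquad R\ge d^{2/5}.
\end{equation}
In particular $K\to\infty$ and $Q=e^{o(d)}$.

\subsection{Hard instances via local gates}

\paragraph{Defining the fields.}
Let $\BB$ be the open ball of radius $3\sqrt d$ about the origin. The following lemma is proved in Appendix \ref{app:field}.

\begin{lemma}[Local Gaussian fields]\label{lem:field}
There are a finite centered Gaussian vector $Y=(Y_a)_{a\in\mathcal I}$, deterministic sets $I(z)\subseteq\mathcal I$ for $z\in\BB$, and a random function $h\in C^\infty(\BB)$, linear in $Y$, with the following properties.
\begin{enumerate}
\item[(i)] On a neighborhood of $z$, the function $h$ is determined by $Y_{I(z)}$.
\item[(ii)] $|\E h(z)h(z')-\exp(-k\|z-z'\|^2/2d)|\le Q^{-10}$ for $z,z'\in\BB$.
\item[(iii)] Let $(Y^j,h_j)_{j\le r}$ be independent copies. With probability $1-o(1)$, all $|Y^j_a|\le d$, and for all $z\in\BB$ and unit vectors $v$,
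\[
\sum_j\la\nabla h_j(z),v\ra^2\le Ck\log k,\qquad\max_j\|\nabla^2h_j(z)\|\le Ck\sqrt{\frac{\log k}d}.
\]
\item[(iv)] If $E$ is the union of the sets $I(z')$ over at most $Q$ points $z'$ at distance at least $R$ from $z\in\BB$, then $|\E[h(z)\mid Y_E]|\le d^{-1}\max_{a\in E}|Y_a|$.
\end{enumerate}
\end{lemma}

\paragraph{Defining the potentials.}
Fix smooth functions $\chi,g,\psi':\R\to[0,1]$ such that:
\begin{itemize}
\item $\chi=1$ on $[1/2,2]$ and $\chi=0$ outside $[1/4,4]$;
\item $g=0$ on $(-\infty,1/4]$ and $g=1$ on $[1/2,\infty)$;
\item $\psi'=1$ on $[0,1]$ and $\psi'=0$ outside $[-1,2]$.
\end{itemize}
Let $\psi(t)=\int_{-\infty}^t\psi'$ and $f_j(t)=K\lambda_j^2\,\psi(t/(K\lambda_j))$. Define
\begin{equation}\label{eq:potential}
F(t_1,\dots,t_r)=\sum_{j=1}^rf_j(t_j)\prod_{i<j}g\Big(\frac{t_i}{\lambda_i}\Big),\qquad
\Phi(z)=\chi\Big(\frac{\|z\|^2}d\Big)F(h_1(z),\dots,h_r(z)),
\end{equation}
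with $\Phi=0$ outside $\BB$. The hard potential is $V(z)=\frac12\|z\|^2-\Phi(z)$. It is $C^\infty$ and equals $\frac12\|z\|^2$ near the origin. The test set and the ungated likelihood ratio are
\begin{align*}
S&=\big\{z:\ d/2\le\|z\|^2\le2d,\ \ |h_j(z)-\lambda_j|\le\lambda_j/2\text{ for all }j\big\},\\
L(z)&=\mathbf 1_{\BB}(z)\exp\Big(\sum_j\big(\lambda_jh_j(z)-\lambda_j^2/2\big)\Big).
\end{align*}

\paragraph{Properties of the hard instances.}
The next lemma is proved in Appendix \ref{app:instance}.

\begin{lemma}[Properties of $V$ and $S$]\label{lem:instance}
There is an event $\mathcal G$ of probability $1-o(1)$ on which the bounds of Lemma \ref{lem:field}(iii) hold and
\begin{enumerate}
\item[(i)] $\|\nabla^2V-I\|\le\delta$ and $d\pi/d\gamma\le e^{Cd/K}=e^{o(d)}$ everywhere;
\item[(ii)] $\pi(S^c)\le2Q^{-3}$, and $d\pi/d\gamma\le(1+3Q^{-3})L$ on $S$.
\end{enumerate}
\end{lemma}

\subsection{Derivation of the lower bound}

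We first show that a sampler given exact samples cannot move far from them while staying in $S$.

\begin{lemma}[Confinement]\label{lem:confine}
For every $\infty$-order $(T,W,n)$-sampler, there is a realization of the fields in $\mathcal G$ with the following property. On input $(X_1,\dots,X_n)\sim\pi^{\otimes n}$, with probability $1-o(1)$,
\[
Z\notin S\qquad\text{or}\qquad\min_i\|Z-X_i\|\le\varrho\sqrt d .
\]
\end{lemma}

\begin{proof}
At first, fix the seed and deterministic inputs $x_1,\dots,x_n\in\BB$, so that only the fields are random.

\emph{Revealing the fields.} To \emph{inspect} $z$ at level $j$ means to reveal $Y^j_{I(z)}$. In round $0$ we inspect every $x_i$ at every level. A query $z\in\BB$ is inspected at level $1$. If it is inspected at level $j<r$ and $h_j(z)>\lambda_j/4$, it is also inspected at level $j+1$.

These data determine the oracle's answer. Indeed, suppose inspection stops at level $j<r$. Then $g(h_j/\lambda_j)$ and all of its derivatives vanish at $z$, so the terms of \eqref{eq:potential} beyond the $j$th contribute nothing. The first $j$ terms are known near $z$ by Lemma \ref{lem:field}(i). Near a query outside $\BB$ we have $\Phi=0$.

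Let $\mathcal F_t$ be the information revealed through round $t$, and let $E_t$ be the set of revealed coordinates of $(Y^j)_{j\le r}$. For each deterministic set $E$, the event $\{E_t=E\}$ is determined by the values of the coordinates in $E$. On this event, the conditional law of the fields given $\mathcal F_t$ is therefore the usual Gaussian conditional law given those coordinates.

Regard the output as a point of round $T+1$. A point $z\in\BB$ of round $t+1$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the value $h_j(z)$ is thus Gaussian, with some mean $\bar h_j(z)$ and variance at most $2$. Let $\mathcal B$ be the event that $h_j(z)-\bar h_j(z)>\lambda_j/8$ for some such point and some $j$. By \eqref{eq:sizes},
\begin{equation}\label{eq:surprise}
\PP(\mathcal B\mid\mathcal F_0)\le(TW+1)\,r\,e^{-\lambda_r^2/256}\le1/Q .
\end{equation}

\emph{Tracing back.} Suppose $\mathcal G\setminus\mathcal B$ occurs. If a point $z$ of round $t+1$ has $h_j(z)>\lambda_j/4$, then $\bar h_j(z)>\lambda_j/8>1$. By Lemma \ref{lem:field}(iv), some point within distance $R$ of $z$ was inspected at level $j$ in a round at most $t$.

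If $Z\in S$, this gives a point $z_r$ within $R$ of $Z$, inspected at level $r$ in a round at most $T=r-1$. Now suppose that $z_j$ was inspected at level $j$ in round $t$, where $1\le t\le j-1$. Then $h_{j-1}(z_j)>\lambda_{j-1}/4$. Hence some $z_{j-1}$ within $R$ of $z_j$ was inspected at level $j-1$ in a round at most $t-1$. After at most $r$ steps in total we reach a point of round $0$. So $Z$ is within $rR=\varrho\sqrt d$ of an input.

\emph{Random inputs.} Let $\mathcal X\subseteq\BB^n$ be the set of tuples whose points are pairwise at least $\sqrt d/2$ apart. On $\mathcal G$, Lemma \ref{lem:instance} and (F3) give $\pi^{\otimes n}(\mathcal X\cap S^n)=1-o(1)$. On $S^n$, the density of $\pi^{\otimes n}$ with respect to $\gamma^{\otimes n}$ is at most $2\prod_iL(x_i)$.

For $x\in\mathcal X$, the covariance matrix of $(h(x_i))_i$ is entrywise within $Q^{-10}+e^{-k/8}\le2Q^{-10}$ of the identity. Since $\sum_j\lambda_j^2\le d$, we get $\E\prod_iL(x_i)\le\exp(dn^2Q^{-10})\le2$. This product is $\mathcal F_0$-measurable. For inputs drawn from $\pi^{\otimes n}$, \eqref{eq:surprise} therefore yields
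\[
\PP(\mathcal G\cap\mathcal B)\le o(1)+2\int_{\mathcal X}\E\Big[\mathbf 1_{\mathcal B}\prod_iL(x_i)\Big]\,d\gamma^{\otimes n}(x)\le o(1)+\frac4Q .
\]
Average over the seed. Since $\PP(\mathcal G)=1-o(1)$, some realization in $\mathcal G$ has conditional failure probability $o(1)$.
\end{proof}

We now hide a bias in the warm law, using random hyperplane hashing \cite{Cha02}.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Fix the potential given by Lemma \ref{lem:confine} and a number $p\in(1/M,1)$. Cut $\R^d$ into cells by $m$ independent uniform hyperplanes through the origin. Mark each cell independently with probability $p$, and let $A$ be the union of the marked cells. Set $\mu=\pi(\cdot\mid A)$ if $\pi(A)\ge1/M$, and $\mu=\pi$ otherwise. In both cases $\mu\le M\pi$. Let $\PP$ be the joint law of the hyperplanes, the marks, the inputs $X\sim\mu^{\otimes n}$ and the seed.

Let $q$ be the probability that two independent draws from $\pi$ share a cell. By (F3) and Lemma \ref{lem:instance}(i), $q\le(2/3)^m+e^{-cd}$. Hence $n^2q\to0$.

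Define a sub-probability measure $\QQ$ as follows. Draw the hyperplanes, $X\sim\pi^{\otimes n}$ and the seed independently, and discard the outcome if two inputs share a cell. Mark the $n$ occupied cells, and mark the others independently with probability $p$. The total mass is at least $1-n^2q$. Separating occupied and unoccupied cells gives
\[
\int|\pi(A)-p|\,d\QQ\le nq+\sqrt q=o(1/n).
\]
On outcomes charged by $\QQ$ with $\pi(A)\ge1/M$, we have $d\PP/d\QQ=(p/\pi(A))^n$. This is $1+o(1)$ outside a set of $\QQ$-mass $o(1)$. Consequently, every event of $\QQ$-mass $1-o(1)$ has $\PP$-probability $1-o(1)$.

Before outcomes are discarded, $(X,Z)$ is independent of the hyperplanes. With probability $1-o(1)$, all inputs lie in $S$, and either $Z\notin S$ or $Z$ is within $\varrho\sqrt d$ of some $X_i$. In the second case the angle between $Z$ and $X_i$ is at most $3\varrho$. They then share a cell except with probability at most $m\varrho=1/u$, and that cell is marked. It follows that $\PP(Z\in A\cup S^c)=1-o(1)$.

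On the other hand, $\E\,\pi(A\cup S^c)\le p+o(1)$. The TV error, averaged over $A$, is therefore at least $1-p-o(1)$. Let $p\downarrow1/M$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
We may assume $T\le\log d$. By Proposition \ref{prop:lower}, error $\eps$ forces $K^{2T+3}>d$. If $W\ge\max\{d,n\}$, then $r$, $m$ and $\log Q$ are all $O(\log W)$, so $K\le(\log W)^6$ for large $d$. Thus $5T\ge2T+3>\log d/(6\log\log W)$. If $n=1$ and $W=d^a$, then $K\le(\log d)^{3+o(1)}$, which gives the constant $1/6$.
\end{proof}

\section{Upper bounds}

Throughout this section and Appendix \ref{app:upper}, $1/d\le\tau\le1/(9\kappa)$. In particular $\kappa\le d$. Let
\[
\Pi(dx,dy)\propto\exp\Big(-V(x)-\frac{\|x-y\|^2}{2\tau}\Big)\,dx\,dy .
\]
Its marginals are $\pi$ and $\pi_\tau=\pi*\mathcal N(0,\tau I)$. Write $\nu_y$ for the conditional law of $x$ given $y$. Both of our algorithms approximate a draw from $\pi_\tau$ and then apply the following lemma, proved in Appendix \ref{app:decoder}.

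\begin{lemma}[Decoder]\label{lem:decoder}
There is a procedure of depth $\lceil3\log d/\log(1/(\kappa\tau))\rceil$ and width $d^7$ with the following property. Let $Y\sim\pi_\tau$, and suppose $\PP(\|\widehat Y-Y\|>\zeta\sqrt\tau)\le\zeta$ for some $\zeta\in(0,1)$. On input $\widehat Y$, the procedure returns $Z$ such that, for every random variable $X$ independent of $Y$,
\[
\TV\big(\Law(X,Z),\Law(X)\otimes\pi\big)\le2\zeta+4/d .
\]
Here the procedure's own randomness is independent of $(X,Y,\widehat Y)$.
\end{lemma}

\subsection{Upper bound at polynomial width}

\begin{proposition}\label{prop:hmc}
For fixed $\kappa$ and $M$, there is a first-order sampler with one warm draw, width $d^7$, depth $(\frac14+o(1))\log d/\log\log d$ and error $o(1)$.
\end{proposition}

\begin{proof}
Let $\tau=\exp(-(\log\log d)^2)$ and $a=1/\kappa$. Start at the warm draw and follow $\ddot x=-\nabla V(x)$. At each time $ia$, $i\ge0$, reset the velocity to a fresh $p_i\sim\gamma$. This process preserves $\pi$.

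Let $\xi$ be the difference between two copies that use the same $p_i$. On $[0,a]$,
\[
\xi(t)=\xi(0)-\int_0^t(t-s)A(s)\xi(s)\,ds,\qquad I\preceq A(s)\preceq\kappa I .
\]
Hence $\|\xi(t)\|\le\cosh(\sqrt\kappa t)\|\xi(0)\|\le2\|\xi(0)\|$, and so $\|\xi(t)-\xi(0)\|\le\kappa t^2\|\xi(0)\|$. Substituting this back,
\[
\|\xi(a)\|\le\big(1-a^2/2+\kappa^2a^4/12\big)\|\xi(0)\|\le(1-a^2/3)\|\xi(0)\| .
\]
By (F1), $W_2(\mu,\pi)\le\sqrt{2\log M}$. At a time $H=O_\kappa(\log(1/\tau))$ we therefore have $W_2(\Law(x(H)),\pi)\le\tau\sqrt{2\log M}$.

The path solves
\[
x(t)=x^{(0)}(t)-\int_0^tq(t,s)\nabla V(x(s))\,ds,\qquad x^{(0)}(t)=x(0)+\int_0^tp_{\lfloor s/a\rfloor}\,ds,
\]
where $q(t,s)=\min\{t,\,a\lfloor s/a\rfloor+a\}-s\in[0,t-s]$. With step size $h=1/d$, iterate
\[
x^{(j+1)}(t)=x^{(0)}(t)-\int_0^tq(t,s)\nabla V\big(x^{(j)}(\underline s)\big)\,ds .
\]
Each iteration is one round of at most $Hd+1$ queries.

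Suppose first that $x(0)\sim\pi$, and let $e_j(t)=\sup_{s\le t}\|x^{(j)}(s)-x(s)\|_2$. Stationarity gives $e_0(H)\le\kappa H^2\sqrt d$ and $\|x(s)-x(\underline s)\|_2\le h\sqrt d$. Thus $e_{j+1}(t)\le\kappa\int_0^t(t-s)(e_j(s)+h\sqrt d)\,ds$, and by induction
\[
e_j(H)\le\sqrt d\,\frac{(\kappa H^2)^{j+1}}{(2j)!}+h\sqrt d\,\cosh(\sqrt\kappa H).
\]
This is at most $\tau$ for some $j=(\frac14+o(1))\log d/\log\log d$. Starting from $\mu$ multiplies the bound by at most $\sqrt M$.

Add $\mathcal N(0,\tau I)$ noise to $x^{(j)}(H)$. The result is within $O_M(\tau)$ of $\pi_\tau$ in $W_2$, so Lemma \ref{lem:decoder} applies with $\zeta=\tau^{1/4}$. It adds $O(\log d/(\log\log d)^2)$ rounds.
\end{proof}

\subsection{Upper bound at large width}

Set $A=d^{12}$, $\Delta=d^{-12}$, $J=\lceil12\Delta^{-1}\log d\rceil$ and $H=J\Delta$. For independent Brownian motions $B,B'$, consider
\begin{equation}\label{eq:two}
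dx=-A\Big(\nabla V(x)+\frac{x-y}\tau\Big)dt+\sqrt{2A}\,dB',\qquad dy=\frac{x-y}\tau\,dt+\sqrt2\,dB .
\end{equation}
This diffusion is reversible for $\Pi$, with Dirichlet form $\mathcal E(f)=\E_\Pi[A\|\nabla_xf\|^2+\|\nabla_yf\|^2]$. Let $P_t$ be its semigroup.

Put $g_i=(B_{i\Delta}-B_{(i-1)\Delta})/\sqrt\Delta$ and $g=(g_1,\dots,g_J)$. Let $\He_\alpha$ denote the orthonormal Hermite polynomials, and define
\[
c_\alpha(x_0,y_0)=\E\big[y_H\,\He_\alpha(g)\mid x_0,y_0\big]\in\R^d .
\]
We need three lemmas, proved in Appendices \ref{app:degree}--\ref{app:short}. The first says that the coefficients of low degree describe a sampler for $\pi_\tau$.

\begin{lemma}[Low-degree endpoint]\label{lem:degree}
Let $(x_0,y_0)\sim\Pi$. There are an integer $D=O(\tau^{-3}\log^2d)$, depending only on $d$ and $\tau$, and a random vector $Y\sim\pi_\tau$ such that $(Y,g)$ is independent of $(x_0,y_0)$ and
\[
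\Big\|Y-\sum_{|\alpha|\le D}c_\alpha(x_0,y_0)\He_\alpha(g)\Big\|_2\le5d^{-4}.
\]
\end{lemma}

\begin{lemma}[Continuation]\label{lem:cont}
Let $0<\theta<1$, $N\ge1$ and $z_j=j\theta/N$. There are real numbers $a_1,\dots,a_N$ with $|a_j|\le(2N)^N$ such that every bounded holomorphic map $f$ from $\{\operatorname{Re}z>0\}$ to a Hilbert space satisfies
\[
\Big\|f(1)-\sum_{j=1}^Na_jf(z_j)\Big\|\le e^{-\theta N}\sup_z\|f(z)\| .
\]
\end{lemma}

The third lemma estimates short runs to any precision, with a depth that does not depend on the precision.

\begin{lemma}[Short runs]\label{lem:short}
Let $\|x_0\|+\|y_0\|\le d$, $t\le2\tau$ and $\eta\in(0,1)$. Let $\Psi$ be an orthonormal Hermite polynomial of degree at most $D$ in normalized increments of $B$ over disjoint subintervals of $[0,t]$. Then $\E[y_t\Psi\mid x_0,y_0]$ can be estimated with root mean square error $\eta$, using depth $C\log d/\log(1/(\kappa\tau))$ and width $d^C7^D\eta^{-4}$.
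\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ff}]
\emph{Coefficients as analytic functions.} For a multi-index $\beta\in\mathbb N_0^d$, define
\[
(\mathcal K_\beta f)(x_0,y_0)=\E\big[f(x_\Delta,y_\Delta)\He_\beta(g_1)\mid x_0,y_0\big].
\]
By Cauchy--Schwarz, $|\mathcal K_\beta f|^2\le P_\Delta|f|^2$. So $\mathcal K_\beta$ is a contraction on $L^2(\Pi)$. Also $\mathcal K_0=P_\Delta$.

Let $\iota(x,y)=y$. For $\alpha=(\alpha_1,\dots,\alpha_J)$, the Markov property gives $c_\alpha=\mathcal K_{\alpha_1}\cdots\mathcal K_{\alpha_J}\iota$. Suppose $|\alpha|\le D$, and let $\beta_1,\dots,\beta_q$ be its nonzero blocks, so that $q\le D$. Grouping the other factors gives $c_\alpha=f_\alpha(1)$, where
\[
f_\alpha(z)=P_{zt_0}\mathcal K_{\beta_1}P_{zt_1}\cdots\mathcal K_{\beta_q}P_{zt_q}\iota,\qquad t_i\ge0,\quad\sum_it_i\le H .
\]
The generator is self-adjoint and nonpositive. By the spectral theorem, $z\mapsto P_{zt}$ is a holomorphic family of contractions on $\{\operatorname{Re}z>0\}$. So $f_\alpha$ is holomorphic there with values in $L^2(\Pi;\mathbb C^d)$, and its norm is at most $\|\iota\|_{L^2(\Pi)}\le\sqrt{2d}$.

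Apply Lemma \ref{lem:cont} with $\theta=\tau/H$ and $N=\lceil15\theta^{-1}D\log d\rceil=O(\tau^{-4}\log^4d)$. There are at most $(dJ+1)^D\le d^{15D}$ indices with $|\alpha|\le D$. Hence
\begin{equation}\label{eq:conterr}
\sum_{|\alpha|\le D}\Big\|c_\alpha-\sum_ja_jf_\alpha(z_j)\Big\|_{L^2(\Pi)}^2\le2d^{1-15D}\le d^{-8}.
\end{equation}
By the Markov property again, $f_\alpha(z_j)$ is an expectation of the form in Lemma \ref{lem:short}. Its time horizon is at most $\theta H+D\Delta\le2\tau$.

\emph{The algorithm.} Let $x_0=X$ and draw $y_0\sim\mathcal N(x_0,\tau I)$. The law of this pair is at most $M\Pi$. By concentration, $\|x_0\|+\|y_0\|\le d$ except with probability $e^{-d}$; in the exceptional case take $\widehat Y=0$ and go to step 3.
\begin{enumerate}
\item For all $|\alpha|\le D$ and $j\le N$ in parallel, estimate $f_\alpha(z_j)(x_0,y_0)$ by Lemma \ref{lem:short} with $\eta=d^{-15D}N^{-1}(2N)^{-N}$. Combine the estimates with weights $a_j$ to get $\widehat c_\alpha$.
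\item Draw a fresh $g$ and set $\widehat Y=\sum_{|\alpha|\le D}\widehat c_\alpha\He_\alpha(g)$.
\item Apply the decoder to $\widehat Y$.
\end{enumerate}
The depth is as claimed. The logarithm of the width is $O(N\log N+D\log d)=O(\tau^{-4}\log^5d)$.

\emph{Accuracy.} Couple $g$ with the vector $Y$ of Lemma \ref{lem:degree}, independently of $(x_0,y_0)$ and of step 1. The errors in that lemma and in \eqref{eq:conterr} grow by a factor of at most $\sqrt M$ in $L^2$ under the warm law. The estimation errors contribute at most $d^{-4}$. By orthonormality, outside the exceptional case the $L^2$ norm of $\widehat Y-Y$ is at most $6\sqrt M\,d^{-4}+d^{-4}\le d^{-3}$. Since $\sqrt\tau\ge d^{-1/2}$, Markov's inequality lets us apply Lemma \ref{lem:decoder} with $\zeta=1/d$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Proposition \ref{prop:hmc} gives \eqref{eq:poly}. It also gives \eqref{eq:main} when $\log W\le(\log d)^{10}$. Otherwise apply Theorem \ref{thm:ff} with $\tau=(\log W)^{-1/10}\in[d^{-1/10},1/\log d]$. For large $d$, the width is at most $\exp(C(\log W)^{9/10})\le W$, and $\log(1/(\kappa\tau))\ge\frac1{20}\log\log W$.
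\end{proof}

\appendix

\section{Proofs for the lower bound}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:field}: local Gaussian fields}\label{app:field}

\paragraph{The analytic field.}
Let $G$ be the smooth centered Gaussian field on $\R^d$ with covariance
\[
\Gamma(x-x')=e^{-k\|x-x'\|^2/2d}=\E_{w\sim\gamma}\,e^{\mathrm i\sqrt{k/d}\,\la w,x-x'\ra},
\]
and let $G_1,\dots,G_r$ be independent copies. For $0\le i\le3$, consider the process
\[
(x,v,b)\mapsto(d/k)^{i/2}\sum_jb_j\,\partial_v^iG_j(x),\qquad x\in2\BB,\quad\|v\|=\|b\|=1 .
\]
By the spectral formula above, its variance is at most $C$. Its canonical distance is at most $C(\sqrt{k/d}\,\|x-x'\|+\|v-v'\|+\|b-b'\|)$. So its covering numbers at scale $\eps$ are at most $(C\sqrt k/\eps)^{3d}$.

Dudley's bound and the Borell--TIS inequality \cite{AT07} show that the supremum is at most $C\sqrt{d\log k}$, both in $L^2$ and with probability $1-e^{-d}$. A symmetric multilinear form attains its operator norm on the diagonal. Hence the derivative bounds in (iii) hold for the $G_j$. Since $k\le d$, all their derivatives of order at most $3$ are bounded by $C\sqrt{d\log k}$ on $2\BB$.

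\paragraph{A sparse partition of unity.}
Let $\omega=Q^{-30}$. Consider the $d+1$ cubic grids of side $\omega$, shifted by $\frac{i\omega}{d+1}(1,\dots,1)$ for $0\le i\le d$. Each coordinate of a point is closer than $\omega/(2d+2)$ to the faces of at most one grid. So every point lies at depth at least $\omega/(2d+2)$ in some cube.

For each cube $\mathsf c$, take a product $\beta_{\mathsf c}$ of smooth one-dimensional bumps with values in $[0,1]$. We require it to equal $1$ at depth at least $\omega/(2d+2)$, and to vanish at depth at most $\omega/(4d+4)$ and outside $\mathsf c$. We can arrange $\|\nabla^i\beta_{\mathsf c}\|\le(Cd^{3/2}/\omega)^i$ for $i\le2$.

Then $\sum\beta_{\mathsf c}\ge1$. Near any point, only the $d+1$ cubes containing it contribute to this sum. The functions $\varphi_{\mathsf c}=\beta_{\mathsf c}/\sum\beta_{\mathsf c'}$ therefore sum to $1$ and satisfy $\|\nabla^i\varphi_{\mathsf c}\|\le(d^3/\omega)^i$ for $i\le2$.

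\paragraph{The patched field.}
Let $\mathcal I$ consist of the pairs $(\mathsf c,\alpha)$, where $\mathsf c$ meets $\BB$ and $\alpha$ is a multi-index with $|\alpha|\le2$. Then $\log|\mathcal I|\le Cd\log Q$. With $v_{\mathsf c}$ the center of $\mathsf c$ and $\xi_{\mathsf c,\alpha}$ independent standard Gaussians, put
\[
Y_{\mathsf c,\alpha}=\partial^\alpha G(v_{\mathsf c})+\omega^3\xi_{\mathsf c,\alpha},\qquad
p_{\mathsf c}(x)=\sum_{|\alpha|\le2}Y_{\mathsf c,\alpha}\frac{(x-v_{\mathsf c})^\alpha}{\alpha!},\qquad
h=\sum_{\mathsf c}\varphi_{\mathsf c}\,p_{\mathsf c}.
\]
Let $I(z)$ be the set of pairs with $z\in\mathsf c$. Then $|I(z)|\le d^3$, and (i) holds.

Let $U=\sup_{2\BB}\|\nabla^3G\|+\max|\xi_{\mathsf c,\alpha}|$. It is at most $C\sqrt{d\log Q}\le d$, both in $L^2$ and with probability $1-2e^{-d}$. On $\mathsf c$, Taylor's theorem gives $\|\nabla^i(p_{\mathsf c}-G)\|\le Cd^2\omega^{3-i}U$ for $i\le2$. Apply the product rule to $h-G=\sum\varphi_{\mathsf c}(p_{\mathsf c}-G)$ to get
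\[
\sup_{\BB}\|\nabla^i(h-G)\|\le Cd^9\omega U\le Q^{-20}U\qquad(i\le2).
\]
The $L^2$ bound on $U$ now gives (ii). The high-probability bounds and a union bound over $j$ give (iii).

For (iv), note that $|E|\le Q^4$ and $\operatorname{Cov}(Y_E)\succeq\omega^6I$. The value $h(z)$ is a combination of at most $d^3$ entries of $Y$, with coefficients at most $1$ in absolute value. Their cubes have centers at distance at least $R/2$ from the centers of the cubes in $E$. At such distances, every partial derivative of $\Gamma$ of order at most $4$ is bounded by $Ce^{-kR^2/16d}=CQ^{-250}$. The Gaussian regression formula gives
\[
|\E[h(z)\mid Y_E]|\le|E|\cdot Cd^3Q^{-250}\cdot\omega^{-6}\max_{a\in E}|Y_a|\le d^{-1}\max_{a\in E}|Y_a| .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:instance}: curvature and target mass}\label{app:instance}

\textbf{(i)}. Let $F_j$ be the $j$th term of $F$. It equals $K\lambda_j^2$ times a product, over $i\le j$, of functions of $t_i/\ell_{ij}$. Here $\ell_{ij}=\lambda_i$ for $i<j$ and $\ell_{jj}=K\lambda_j$, so $\ell_{ij}\ge2^{j-i-1}K\lambda_j$. The factors have bounded first and second derivatives. The last factor lies in $[0,3]$ and the others lie in $[0,1]$. For $i,l\le j$ we get
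\[
|\partial_iF_j|\le C\lambda_j2^{i-j},\qquad|\partial_i\partial_lF_j|\le CK^{-1}2^{i-j}2^{l-j}.
\]
Sum over $j$, and bound the norm of the symmetric matrix $\nabla^2F$ by its largest absolute row sum. This yields
\[
0\le F\le Cd/K,\qquad\sum_i|\partial_iF|\le C\sqrt d/K,\qquad\|\nabla^2F\|\le C/K .
\]
The radial cutoff has gradient at most $C/\sqrt d$ and Hessian at most $C/d$. On the event of Lemma \ref{lem:field}(iii), the chain rule gives
\[
\|\nabla^2\Phi\|\le\frac CK\Big(k\log k+\sqrt d\cdot k\sqrt{\frac{\log k}d}+\sqrt{k\log k}+1\Big)\le\delta,
\]
provided $C_0$ is large. Since $0\le\Phi\le Cd/K$, we also have $d\pi/d\gamma\le e^{Cd/K}$.

\textbf{(ii)}. Put $w=\exp\big(\Phi-\sum_j(f_j(0)+\lambda_j^2/2)\big)$, so that $\pi\propto w\gamma$. On $S$, the cutoff and all gates equal $1$, and $f_j(h_j)=f_j(0)+\lambda_jh_j$. Hence $w=L$ on $S$.

For all $t$ we have $0\le f_j(t)\le f_j(0)+\lambda_jt^+$. So on $\BB$, both $w$ and $L$ are at most $\prod_je^{\lambda_jh_j^+-\lambda_j^2/2}$. Outside $\BB$, we have $w\le1$.

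Fix $z\in\BB$. The $h_j(z)$ are independent with a common variance $v$, where $|v-1|\le Q^{-10}$. Tilting by $e^{\lambda_jh_j}$ moves the mean to $\lambda_jv$. Splitting according to the sign of $h_j$ and using \eqref{eq:sizes}, we get
\begin{gather*}
\E\,e^{\lambda_jh_j^+-\lambda_j^2/2}\le e^{\lambda_j^2(v-1)/2}+e^{-\lambda_j^2/2}\le1+Q^{-8},\\
\E\Big[e^{\lambda_jh_j^+-\lambda_j^2/2}\,\mathbf 1\{|h_j-\lambda_j|>\lambda_j/2\}\Big]\le4e^{-\lambda_j^2/10}\le Q^{-10}.
\end{gather*}
A union bound over $j$, together with (F3) for the shell, gives $\E\int_{S^c}(w+L)\,d\gamma\le Q^{-8}$.

Let $\Lambda=\sum_j\lambda_j^2\le2d/K^2$. Lemma \ref{lem:field}(ii) gives $\E\int L\,d\gamma=1+O(Q^{-9})$ and
\[
\E\,L(z)L(z')\le\exp\big(\Lambda(\Gamma(z-z')+2Q^{-10})\big).
\]
If $\|z-z'\|\ge\sqrt d/2$, the right side is $1+O(Q^{-9})$. The remaining pairs have $\gamma^{\otimes2}$-measure at most $e^{-cd}$, and for them the right side is $e^{o(d)}$. So $\E(\int L\,d\gamma-1)^2\le Q^{-8}$.

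Let $\mathcal G$ be the event that the bounds of Lemma \ref{lem:field}(iii) hold, $\int L\,d\gamma\ge1-Q^{-3}$, and $\int_{S^c}(w+L)\,d\gamma\le Q^{-3}$. By Markov's inequality, $\PP(\mathcal G)=1-o(1)$. On $\mathcal G$ we have $\int w\,d\gamma\ge\int_SL\,d\gamma\ge1-2Q^{-3}$, and both claims follow. \qed

\section{Proofs for the upper bounds}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:decoder}: the decoder}\label{app:decoder}

Fix an input $y$ with $\|y\|\le d$, and write $x=y+\sqrt\tau w$. In the variable $w$, the measure $\nu_y$ is $1$-strongly log-concave. Its Langevin drift is $-w-b(w)$, where $b(w)=\sqrt\tau\,\nabla V(y+\sqrt\tau w)$. The map $b$ is $\kappa\tau$-Lipschitz, and $\|b\|_{L^2(\gamma)}\le\beta:=2d^{3/2}$. Start the diffusion from $\gamma$. By (F1), its KL divergence from the target at time $t_1=3\log d$ is at most $e^{-2t_1}\beta^2/2=2d^{-3}$.

Let $w^{(0)}$ be the stationary solution of $dw=-w\,dt+\sqrt2\,dB$. With step size $h=d^{-6}$ and $b^{(0)}=0$, define
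\[
b^{(j+1)}_t=b\big(w^{(j)}_{\underline t}\big),\qquad w^{(j)}_t=w^{(0)}_t-\int_0^te^{-(t-s)}b^{(j)}_s\,ds .
\]
Computing $w^{(j)}_{t_1}$ takes $j$ rounds of at most $d^7$ queries. By induction, $\sup_t\|b_t^{(j+1)}-b_t^{(j)}\|_2\le(\kappa\tau)^j\beta$. Hence $\|b_t^{(j)}\|_2\le2\beta$ and $\|w^{(j)}_t-w^{(j)}_{\underline t}\|_2\le C\beta\sqrt h$.

Take the least $j$ with $(\kappa\tau)^j\le d^{-3}$. The drift of $w^{(j)}$ differs from the Langevin drift by $b(w^{(j)}_t)-b^{(j)}_t$, whose $L^2$ norm is at most $C\beta d^{-3}$. By (F2) and Pinsker's inequality, the law of $Z=y+\sqrt\tau w^{(j)}_{t_1}$ is within $1/d$ of $\nu_y$ in TV.

By (F1), $\KL(\nu_y\|\nu_{y'})\le\|y-y'\|^2/(2\tau)$. Also $\PP(\|Y\|>d-1)\le3/d$, since $\E\|Y\|^2\le2d$. So, outside an event of probability $\zeta+3/d$, the conditional law of $Z$ given $(X,Y,\widehat Y)$ is within $\zeta/2+1/d$ of $\nu_Y$. A draw from $\nu_Y$ has law $\pi$ and is independent of $X$. \qed

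\subsection{Proof of Lemma \ref{lem:degree}: low-degree approximation of the endpoint}\label{app:degree}

For a smooth map $f$ into $\R^d$, define
\[
\|\nabla^\ell f\|_*=\sup_x\sup_{\|v\|=1}\|\nabla^\ell\la v,f\ra(x)\|_{\mathrm{HS}} .
\]
Let $\bar x(y)$ be the mean of $\nu_y$. The smoothed score is $s(y)=\nabla\log\pi_\tau(y)=(\bar x(y)-y)/\tau$.

\paragraph{Step 1: derivatives of the score.}
We claim that
\begin{equation}\label{eq:score}
\tfrac12I\preceq-\nabla s\preceq\tau^{-1}I,\qquad\|\nabla^\ell s\|_*\le\ell!\,\tau^{-(\ell+1)/2}\quad(\ell\ge2).
\end{equation}
The first part follows from $-\nabla s=\tau^{-1}I-\tau^{-2}\operatorname{Cov}(\nu_y)$ and $\operatorname{Cov}(\nu_y)\preceq\frac\tau{1+\tau}I$.

For the second, fix $y$ and take expectations over $X\sim\nu_y$. For a symmetric $\ell$-tensor $\mathsf A$, consider the Appell polynomial
\[
p_{\mathsf A}(x)=\Big\la\mathsf A,\ \nabla_\theta^\ell\,\frac{e^{\la\theta,x\ra}}{\E e^{\la\theta,X\ra}}\Big|_{\theta=0}\Big\ra .
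\]
For $\ell\ge1$ it has mean zero, and $\partial_ip_{\mathsf A}=\ell\,p_{\mathsf A(e_i,\cdot)}$. The Poincar\'e constant of $\nu_y$ is at most $\tau$. Induction on $\ell$ gives $\E p_{\mathsf A}^2\le(\ell!)^2\tau^\ell\|\mathsf A\|_{\mathrm{HS}}^2$. Since $\nu_{y+\tau\theta}$ is the tilt of $\nu_y$ by $e^{\la\theta,x\ra}$, every unit vector $v$ satisfies
\[
\tau^\ell\big\la\mathsf A,\nabla^\ell\la v,\bar x\ra(y)\big\ra=\operatorname{Cov}\big(\la v,X\ra,p_{\mathsf A}(X)\big)\le\ell!\,\tau^{(\ell+1)/2}\|\mathsf A\|_{\mathrm{HS}} .
\]
This proves \eqref{eq:score}.

\paragraph{Step 2: the slow variable follows the smoothed dynamics.}
Let $dY_t=s(Y_t)\,dt+\sqrt2\,dB_t$ with $Y_0=y_0$. The drift of $y$ in \eqref{eq:two} is $s(y)+\phi(x,y)$, where $\phi=(x-\bar x(y))/\tau$.

Given $y$, each coordinate $\phi_i$ has mean zero and variance at most $1/\tau$. The Poincar\'e inequality for $\nu_y$ then gives $(\E_\Pi\phi_if)^2\le\E_\Pi\|\nabla_xf\|^2\le\mathcal E(f)/A$. By the spectral theorem, $\int_0^\infty\la\phi_i,P_t\phi_i\ra\,dt\le1/A$, and the integrand is nonnegative. So $U_t=\int_0^t\phi(x_{t'},y_{t'})\,dt'$ satisfies $\|U_t\|_2^2\le2td/A$.

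The process $e_t=y_t-U_t-Y_t$ has derivative $s(y_t)-s(Y_t)$. By \eqref{eq:score}, $\frac d{dt}\|e_t\|\le-\frac12\|e_t\|+\|U_t\|/\tau$. Hence
\begin{equation}\label{eq:avg}
\|y_H-Y_H\|_2\le(1+2/\tau)\sqrt{2Hd/A}\le d^{-4}.
\end{equation}

Define the vector $Y$ of the lemma as the time-$H$ value of the smoothed diffusion driven by $B$ and started from an independent draw from $\pi_\tau$. By contraction, $\|Y-Y_H\|_2\le2\sqrt d\,e^{-H/2}\le d^{-4}$.

Finally, let $G_0=y_0$ and $G_{i+1}=G_i+\Delta s(G_i)+\sqrt{2\Delta}\,g_{i+1}$. The map $y\mapsto y+\Delta s(y)$ is $(1-\Delta/2)$-Lipschitz. By stationarity and reversibility, $\|Y_{t}-Y_{t'}\|_2^2\le2|t-t'|d$. So each Euler step adds an error of at most $\Delta\tau^{-1}\sqrt{2\Delta d}$, and
\begin{equation}\label{eq:euler}
\|Y_H-G_J\|_2\le2\tau^{-1}\sqrt{2\Delta d}\le d^{-4}.
\end{equation}

\paragraph{Step 3: derivatives of the solution map.}
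Fix $y_0$, view $G_i$ as a function of $g$, and put $b_n=\max_i\|\nabla^nG_i\|_*/n!$. Since $\|\nabla G_{i+1}\|_*^2\le(1-\Delta/2)^2\|\nabla G_i\|_*^2+2\Delta$, we have $b_1\le2$.

For $n\ge2$, the Fa\`a di Bruno formula writes $\nabla^n\la v,s\circ G_i\ra$ as a sum over set partitions of $\{1,\dots,n\}$. Consider a partition with block sizes $n_1,\dots,n_\ell$. Up to a permutation of indices, its term is the image of $\nabla^\ell\la v,s\ra$ under the tensor product of the linear maps $v'\mapsto\nabla^{n_j}\la v',G_i\ra$. Its Hilbert--Schmidt norm is therefore at most $\|\nabla^\ell s\|_*\prod_j\|\nabla^{n_j}G_i\|_*$.

In the recursion for $\nabla^nG_{i+1}$, the one-block term combines with $\nabla^nG_i$ to give the factor $1-\Delta/2$. Summing the resulting geometric series,
\[
b_n\le2\sum_{\ell\ge2}\tau^{-(\ell+1)/2}\sum_{\substack{n_1+\dots+n_\ell=n\\ n_j\ge1}}b_{n_1}\cdots b_{n_\ell}.
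\]
Let $\rho=\tau^{3/2}/32$ and $\sigma_n=\sum_{j=1}^nb_j\rho^j$, so that $\sigma_1\le2\rho$. If $\sigma_{n-1}\le4\rho$, then
\[
\sigma_n\le2\rho+2\sum_{\ell\ge2}\tau^{-(\ell+1)/2}(4\rho)^\ell\le2\rho+64\tau^{-3/2}\rho^2=4\rho .
\]
By induction, $b_n\le\rho^{-n}$ for all $n$.

\paragraph{Step 4: the Hermite tail.}
Write $G^{[j]}$ for the degree-$j$ Hermite component of $G_J$. Then
\[
\sum_jj(j-1)\cdots(j-n+1)\,\|G^{[j]}\|_2^2=\E\|\nabla^nG_J\|_{\mathrm{HS}}^2\le d\,(n/\rho)^{2n}.
\]
Take $n=\lceil5\log d\rceil$ and $D=\lceil2e^2n^2/\rho^2\rceil$. For $j>D$ the weight on the left is at least $(D/2)^n$. So the part of $G_J$ of degree above $D$ has norm at most $\sqrt d\,e^{-n}\le d^{-4}$, for every $y_0$.

Given $(x_0,y_0)$, the sum $\sum_{|\alpha|\le D}c_\alpha\He_\alpha(g)$ is the best $L^2$ approximation to $y_H$ by a polynomial in $g$ of degree at most $D$. By \eqref{eq:avg} and \eqref{eq:euler}, it is within $3d^{-4}$ of $y_H$. Since $\|Y-y_H\|_2\le2d^{-4}$, the lemma follows. \qed

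\subsection{Proof of Lemma \ref{lem:cont}: continuation}\label{app:cont}

The map $w=(1-z)/(1+z)$ sends the half-plane to the unit disc, $1$ to $0$, and $z_j$ to a point $w_j\in(0,e^{-2z_j}]$. Regard $f$ as a function of $w$, and let $b(w)=\prod_j\frac{w-w_j}{1-w_jw}$. Integrate $f(w)/(w\,b(w))$ over circles whose radii increase to $1$, where $|b|\to1$ uniformly. The residue theorem gives
\[
\Big\|f(0)-\sum_ja_jf(w_j)\Big\|\le|b(0)|\sup\|f\|,\qquad a_j=-\frac{b(0)}{w_jb'(w_j)} .
\]
We have $|b(0)|=\prod_jw_j\le e^{-\theta N}$ and $|b(0)|/w_j\le1$. Finally,
\[
|b'(w_j)|\ge\prod_{l\ne j}\frac{|w_j-w_l|}{1-w_jw_l}=\prod_{l\ne j}\frac{|j-l|}{j+l}\ge(2N)^{-N},
\]
which gives the bound on $a_j$. \qed

\subsection{Proof of Lemma \ref{lem:short}: short runs}\label{app:short}

\paragraph{A contraction.}
For a forcing $u:[0,t]\to\R^d$, let $(x[u],y[u])$ solve the linear system obtained from \eqref{eq:two} by replacing $\nabla V(x)$ with $u$. The difference $w=x-y$ satisfies
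\[
dw=-\frac{A+1}\tau\,w\,ds-Au\,ds+\sqrt{2A}\,dB'-\sqrt2\,dB,\qquad dy=\frac w\tau\,ds+\sqrt2\,dB .
\]
By variation of constants, changing $u$ by at most $1$ changes $w$ by at most $\tau$ and $y$ by at most $t$. So it changes $x$ by at most $3\tau$. This holds both in the pathwise supremum norm and in the norm $\sup_s\|\cdot\|_2$. The same formula, with an integration by parts, gives
\[
\sup_s\big(\|x[0](s)\|+\|y[0](s)\|\big)\le d^7\,\Xi,\qquad\Xi:=1+\sup_{s\le1}\|(B_s,B'_s)\| .
\]
For a step size $h$, define $(\mathcal Tu)(s)=\nabla V(x[u](\underline s))$. This map preserves adaptedness. It is a contraction in both norms, with constant $3\kappa\tau\le\sqrt{\kappa\tau}\le1/3$. Let $u^h$ be its fixed point.

\paragraph{Discretization bias.}
The true forcing $u^*(s)=\nabla V(x_s)$ is the fixed point of the same map without rounding. Hence $\sup_s\|u^*(s)\|\le2d^8\Xi$, and \eqref{eq:two} gives $\|x_s-x_{\underline s}\|_2\le d^C\sqrt h$. It follows that $\sup_s\|(\mathcal Tu^*-u^*)(s)\|_2\le d^C\sqrt h$. By contraction, $\|y[u^h](t)-y_t\|_2\le d^C\sqrt h$. Since $\|\Psi\|_2=1$, a choice $h=\eta^2d^{-C}$ ensures that
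\[
\big\|\E\big[y[u^h](t)\Psi\big]-\E[y_t\Psi]\big\|\le\eta/2 .
\]

\paragraph{Removing the Picard error.}
Let $u^{(0)}=0$ and $u^{(j+1)}=\mathcal Tu^{(j)}$. Each iteration is one round of at most $1/h$ queries. Let $m$ be the least integer with $(\kappa\tau)^{m/2}\le d^{-15}$. The adapted process $v=\sqrt{A/2}\,(u^{(m+1)}-u^{(m)})$ satisfies
\[
\sup_s\|v_s\|\le d^6\cdot d^{-15}\cdot\kappa d^7\,\Xi\le\Xi/d .
\]
Bound $\Xi^2$ coordinate by coordinate and use the reflection principle. This gives $\E\exp(28\int\|v\|^2)\le e^{C/d}\le2$. So Novikov's condition holds for the weight
\[
\mathcal W=\exp\Big(-\int_0^t\la v,dB'\ra-\frac12\int_0^t\|v\|^2ds\Big).
\]
By Cauchy--Schwarz against the exponential supermartingale of $-8v$, we also have $\E\mathcal W^4\le(\E e^{28\int\|v\|^2})^{1/2}\le2$.

Under the measure weighted by $\mathcal W$, Girsanov's theorem says that $(B,B'+\int v)$ is a Brownian motion. When driven by this Brownian motion, the pair $(x[u^{(m)}],y[u^{(m)}])$ has forcing $u^{(m+1)}(s)=\nabla V(x[u^{(m)}](\underline s))$. It therefore solves the rounded equation, whose solution is determined step by step by the noise. Since $\Psi$ depends only on $B$,
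\[
\E\big[\mathcal W\,y[u^{(m)}](t)\,\Psi\big]=\E\big[y[u^h](t)\,\Psi\big].
\]

The random vector on the left can be computed from finitely many Gaussians and $m+1$ rounds of queries. Gaussian hypercontractivity gives $\|\Psi\|_8\le7^{D/2}$. By H\"older's inequality, the vector has $L^2$ norm at most
\[
\|\mathcal W\|_4\,\|y[u^{(m)}](t)\|_8\,\|\Psi\|_8\le d^C7^{D/2}.
\]
Averaging $d^C7^D\eta^{-2}$ independent copies in parallel reduces the standard deviation to $\eta/2$, which completes the proof. \qed

\end{document}
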